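# Detection and Classification in Non-Gaussian Latent Spaces: Exact Error Exponents in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chenchene, Baslamisli and Braca computed the decay rate of the miss probability of the ridge-regularized linear detector for Gaussian features, when dimension and sample size are proportional. We characterize this rate for arbitrary sub-Gaussian feature vectors. Coordinates may be dependent, the covariance may be singular, and the signal may point in any direction. For independent coordinates we obtain an explicit formula. It shows that the Gaussian rate can overstate the truth by an arbitrarily large factor, and that bounded features undergo a transition to detection with no misses at all. We also obtain exact multi-class exponents, with up to $p^{1-\delta}$ classes in dimension $p$. The main tool is a Gaussian approximation of the trained weight vector that is strong enough to preserve exponentially small probabilities.

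## 1 Introduction

A simple way to turn a pretrained encoder into a detector is to apply a regularized linear discriminant to its latent vectors. The latent dimension $p$ is then often comparable to the training size $n$. For signals of bounded energy, the limiting error was found by Dobriban and Wager [7]. Chenchene, Baslamisli and Braca [5] study signals with energy of order $p$, for which misses are exponentially rare. Their main result [5, Theorem 2.2] gives the exponent for Gaussian features and shows that it exhibits double descent in $\gamma=p/n$.

Their proof reads the exponent off the mean and variance of the decision statistic. Outside the Gaussian case, two moments do not determine an exponentially small probability. This leaves a question raised in the conclusions of [5]:

> *What is the error exponent when the features are not Gaussian?*

We answer it for the linear detector and sub-Gaussian features. The trained weights can be replaced by a Gaussian vector with explicit parameters, while the test sample must keep its true law.

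For a fixed number of Gaussian classes, [5, Appendix B.6] bounds the classification error from above. Its authors also ask for sharper bounds and for a growing number of classes:

> *What is the exact multi-class exponent when the number of classes grows with $p$?*

Several earlier results are close to our tools. Han and Xu [11, Theorem 2.3] approximate the ridge regression estimator by a Gaussian vector. Their non-Gaussian result assumes independent coordinates and an invertible covariance, and holds for most signals. Yaakoubi et al. [16] treat more general designs but assume asymptotic Gaussianity of the estimator. They, and Mai and Liao [13], exhibit non-universality for errors of constant order. Gantert, Kim and Ramanan [9] found the rate function for projections of a product measure on a typical direction, and our formula (8) interpolates between theirs and Cramér's. Zhu and Lu [18] study deviations caused by atypical training sets, which is a different problem.

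### 1.1 Problem formulation

**Binary case.** Let $\xi\in\mathbb R^p$ be a centered random vector with covariance $\Sigma$. We test
$$\mathcal H_0:\ x=\xi\qquad\text{against}\qquad \mathcal H_1:\ x=s+\xi .$$
An independent training set provides an estimate $\hat s$ of $s$ and a sample covariance $\hat\Sigma$. The detector rejects $\mathcal H_0$ when $\hat w^Tx>\tau_p$, where
$$\hat w:=(\hat\Sigma+\lambda I)^{-1}\hat s .$$
The false-alarm probability $P_{FA}$ and the miss probability $P_{MD}$ are conditional on the training set. We let $\tau_p$ be the smallest threshold with $P_{FA}\le\alpha$. The parameters $\alpha\in(0,1)$, $\lambda>0$ and $\gamma=p/n>0$ are fixed, and $p\to\infty$.

**The Gaussian rate.** Let $\kappa$ be the unique positive solution of $\lambda/\kappa+\frac1n\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}=1$. The finite-$p$ versions of the observables of [5] are
$$\mathfrak m_2:=\tfrac1p\operatorname{tr}\Sigma^2(\Sigma+\kappa I)^{-2},\quad \mathfrak n_1:=\tfrac1ps^T(\Sigma+\kappa I)^{-1}s,\quad \mathfrak n_2:=\tfrac1ps^T\Sigma(\Sigma+\kappa I)^{-2}s .$$
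For Gaussian $\xi$ with well-conditioned $\Sigma$ and convergent spectral data, [5, Theorem 2.2] states that $-\frac1p\log P_{MD}$ converges almost surely to the limit of
$$R^{\mathsf G}:=\frac{\mathfrak n_1^2}{2\mathfrak n_2}(1-\gamma\mathfrak m_2).\tag{1}$$

### 1.2 Contributions

1. **General features.** Theorem 2.2 characterizes the exponent for sub-Gaussian laws, without independence or concentration of quadratic forms.
2. **Explicit rates.** Theorem 3.2 evaluates the exponent in the model $\xi=\Sigma^{1/2}z$ of [5], for non-Gaussian $z$ and all signal directions. Proposition 3.3 determines when (1) is correct and when it is a safe bound.
3. **Many classes.** Theorem 4.1 gives the multi-class exponents with a growing number of classes.

### 1.3 Assumptions and definitions

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its complement has probability at most $p^{-D}$ for large $p$. We write $Y_p=o_*(a_p)$ if $|Y_p|\le\delta a_p$ w.o.p. for every $\delta>0$. By Borel–Cantelli, this implies $Y_p/a_p\to0$ almost surely.

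**Assumption 1.** There are constants $K,\delta_0>0$ such that:

- **A1)** $\Lambda(v):=\log\mathbb E e^{v^T\xi}\le K\|v\|^2/2$ for all $v\in\mathbb R^p$.
- **A2)** $\|s\|^2\le Kp$ and $\|\hat s-s\|=o_*(\sqrt p)$.
- **A3)** $\hat\Sigma=\frac1n\Xi(I-P)\Xi^T$. The $n$ columns $\xi_j$ of $\Xi$ are independent copies of $\xi$, and $P$ is a deterministic orthogonal projection with $P\mathbf 1=\mathbf 1$ and rank at most $p^{1-\delta_0}$.

The mean of $n_1$ samples from $\mathcal H_1$ has error $O(\sqrt{p/n_1})$ w.o.p., so it is admissible whenever $n_1\to\infty$. Condition A3 covers centering each class at its own sample mean. Other conventions are discussed in Remark C.1.

For $A\succeq0$, set
$$c_A(\xi):=\frac1{1+\xi^TA\xi/n},\qquad b_A:=\frac{\mathbb E[c_A(\xi)\xi]}{\mathbb E c_A(\xi)},\qquad B_A:=\mathbb E\big[c_A(\xi)(\xi-b_A)(\xi-b_A)^T\big].$$

**Definition 1.1 (Equivalent weights).** Let $Q\succeq0$ solve
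$$Q=(\lambda I+B_Q)^{-1}.\tag{2}$$
Write $c:=c_Q(\xi)$, $b:=b_Q$, $B:=B_Q$, $\zeta:=\xi-b$ and $\bar w:=Qs$. Let the symmetric matrix $V$ solve
$$V=\mathcal S(\bar w\bar w^T+V),\qquad \mathcal S(A):=\tfrac1nQ\,\mathbb E\big[c^2(\zeta^TA\zeta)\,\zeta\zeta^T\big]Q.\tag{3}$$
The *equivalent weight vector* is $W\sim\mathcal N(\bar w,V)$.

For large $p$, both equations have unique solutions, computable by fixed-point iteration (Lemma A.1). Equation (2) is in the tradition of Girko's canonical equations [10] and of El Karoui's equations for elliptical data [8].

## 2 Linear decision statistics with general features

We first describe the trained weights.

**Proposition 2.1.** Under Assumption 1, every deterministic sequence of $1$-Lipschitz functions $f:\mathbb R^p\to\mathbb R$ satisfies
$$f(\hat w)-\mathbb Ef(W)=o_*(\sqrt p).$$

The scale $\sqrt p$ is the relevant one. If the weights change by $o(\sqrt p)$, the score changes by order $p$ only with superexponentially small probability.

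For a fixed weight vector $v$, let
$$\mathcal E_p(v,y):=-\tfrac1p\log\mathbb P(-v^T\xi\ge py)\in[0,\infty].$$
Define the deterministic quantities
$$\mu_p:=\tfrac1ps^TQs,\qquad L_p(t):=\tfrac1p\mathbb E\Lambda(-tW),\qquad \mathcal I_p(y):=\text{the lower median of }\mathcal E_p(W,y).$$
The numbers $\mu_p$ are bounded, the $L_p$ are convex and locally uniformly bounded, and the $\mathcal I_p$ are nondecreasing. Every subsequence therefore has a further subsequence along which all three converge.

**Theorem 2.2.** Suppose that Assumption 1 holds, that $\mu_p\to\mu$, and that $L_p\to L$ and $\mathcal I_p\to\mathcal I$ pointwise. Then, almost surely:

1. We have
$$\mathcal I(\mu^-)\le\liminf_{p\to\infty}-\tfrac1p\log P_{MD}\le\limsup_{p\to\infty}-\tfrac1p\log P_{MD}\le\mathcal I(\mu^+).$$
In particular, the exponent equals $\mathcal I(\mu)$ unless $\mathcal I$ jumps at $\mu$.
2. If $L$ is differentiable and $\mu\ne\sup L'$, then
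$$\lim_{p\to\infty}-\tfrac1p\log P_{MD}=\sup_{t\ge0}\{t\mu-L(t)\}.\tag{4}$$
Without these two conditions, the right side of (4) is still a lower bound for the liminf.

Part 2 does not use the convergence of $\mathcal I_p$.

**Example 2.3 (Dependent coordinates).** Suppose that $\xi$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq K^{-1}I$. The Brascamp–Lieb inequality [3] bounds the covariance of every exponential tilt by $KI$. Hence $L_p''$ is uniformly bounded and $L$ is differentiable.

Suppose instead that $\xi$ is a mixture of finitely many laws $\mathcal N(0,\Sigma_k)$ with fixed positive weights. Then $\Lambda(v)=\frac12\max_kv^T\Sigma_kv+O(1)$. If the limits $\sigma_k^2:=\lim\frac1p\operatorname{tr}\Sigma_k(\bar w\bar w^T+V)$ exist and are not all zero, (4) gives the exponent $\mu^2/(2\max_k\sigma_k^2)$.

## 3 Linear decision statistics with independent coordinates

When quadratic forms concentrate, (2) and (3) reduce to scalar equations.

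**Proposition 3.1.** Suppose that Assumption 1 holds and that $\sup_{\|A\|\le1}\operatorname{Var}(\xi^TA\xi)=o(p^2)$. Then Proposition 2.1 holds with $\frac\lambda\kappa\hat w$ in place of $\hat w$, and with $W$ replaced by
$$W_0\sim\mathcal N\big((\Sigma+\kappa I)^{-1}s,\ \rho^2\,\Sigma(\Sigma+\kappa I)^{-2}\big),\qquad \rho^2:=\frac{\gamma\mathfrak n_2}{1-\gamma\mathfrak m_2}.$$

We have $\frac1p\mathbb E\,s^TW_0=\mathfrak n_1$ and $\frac1p\mathbb E\,W_0^T\Sigma W_0=\mathfrak n_2/(1-\gamma\mathfrak m_2)$. For Gaussian $\xi$ this recovers (1) whenever $\liminf\mathfrak n_2>0$. It includes singular $\Sigma$, a case left open in [5].

**Assumption 2.** We have $\xi=\Sigma^{1/2}z$, where the $z_i$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. For some constant $a>0$, $\Sigma\succeq aI$ and $\|s\|^2\ge ap$.

Let $\ell(t):=\log\mathbb Ee^{tz_1}$ and $g\sim\mathcal N(0,1)$. Set
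$$m:=\Sigma^{1/2}(\Sigma+\kappa I)^{-1}s,\qquad \sigma_i^2:=\rho^2\big[\Sigma^2(\Sigma+\kappa I)^{-2}\big]_{ii},\qquad u_i:=m_i+\sigma_ig,$$
and define
$$R_p(y):=\sup_{t\ge0}\Big\{ty-\frac1p\sum_{i=1}^p\mathbb E\,\ell(-tu_i)\Big\}.\tag{5}$$

**Theorem 3.2.** Under Assumptions 1 and 2, the following statements hold almost surely.

1. Let $z_1$ be unbounded. If $\|m\|_\infty=o(\sqrt p)$, or if $\ell''(t)=o(t^2)$ as $|t|\to\infty$, then
$$-\tfrac1p\log P_{MD}-R_p(\mathfrak n_1)\to0.\tag{6}$$
2. Let $z_1$ be bounded. Put $h(u):=\max_{z\in\operatorname{supp}z_1}uz$ and $y^{\max}_p:=\frac1p\sum_i\mathbb Eh(-u_i)$. If $\limsup(\mathfrak n_1-y_p^{\max})<0$, then (6) holds. If $\liminf(\mathfrak n_1-y_p^{\max})>0$, then $P_{MD}=0$ for all large $p$.
3. For every unbounded $z_1$, with no further condition, (6) holds with $R_p$ replaced by
$$\tilde R_p(y):=\inf_{x\in[0,\infty)^J}\ \sup_{t\ge0}\Big\{ty-\frac1p\sum_{i\notin J}\mathbb E\,\ell(-tu_i)+\frac1p\sum_{i\in J}\big(\psi_i(x_i)-tx_i\big)\Big\}.\tag{7}$$
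Here $J:=\{i:|m_i|>p^{1/4}\}$, $\psi_i(0):=0$, and $\psi_i(x):=-\log\mathbb P(-m_iz_1\ge x)$ for $x>0$.

For $\ell(t)=t^2/2$ we have $R_p(\mathfrak n_1)=R^{\mathsf G}$, so part 1 contains [5, Theorem 2.2].

**Insights and properties.** Let $\Sigma=I$ and $\|s\|^2=\theta^2p$, and put $\omega^2:=\gamma\mathfrak m_2/(1-\gamma\mathfrak m_2)$. Rescaling $t$ gives
$$R_p(\mathfrak n_1)=\sup_{t\ge0}\Big\{t\theta^2-\frac1p\sum_i\mathbb E\,\ell\big(-t(s_i+\theta\omega g)\big)\Big\},\qquad R^{\mathsf G}=\frac{\theta^2}{2(1+\omega^2)}.\tag{8}$$
For the flat signal $s=\theta\mathbf 1$, Jensen's inequality yields
$$R_p(\mathfrak n_1)\le\ell^*(-\theta),\tag{9}$$
where $\ell^*$ is the Legendre transform of $\ell$. We draw four consequences, taking $\theta>0$.

- *Double descent persists.* By Jensen's inequality, the first expression in (8) is nonincreasing in $\omega$. As $\gamma$ and $\lambda$ vary, it is thus a nondecreasing function of $R^{\mathsf G}$, and it is minimal at the same value of $\gamma$.
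- *The Gaussian rate can be arbitrarily optimistic.* Let $z_1=\pm\eta^{-1/2}$ with probability $\eta/2$ each, and $z_1=0$ otherwise. For $s=\theta\mathbf 1$ and $\theta\sqrt\eta<1$, (9) and convexity of $\ell^*$ bound the exponent by $\theta\sqrt\eta\log(2/\eta)$. This vanishes as $\eta\to0$, while $R^{\mathsf G}$ does not change.
- *Bounded features allow perfect detection.* Take Rademacher features and $s=\theta\mathbf 1$. If $\theta>\mathbb E|1+\omega g|$, there are eventually no misses. If $\theta<\mathbb E|1+\omega g|$, the exponent is at most $\log2$.
- *Spectral data do not determine the exponent.* The signal $s=\theta\sqrt p\,e_1$ has the same observables as $\theta\mathbf 1$. With Rademacher features, however, it is eventually never missed once $\theta$ exceeds the strictly smaller value $\mathbb E|\omega g|$.

**Proposition 3.3.** Fix the law of $z_1$. The inequality $R_p(\mathfrak n_1)\ge R^{\mathsf G}$ holds for all $\Sigma\succ0$, $s\ne0$, $\gamma$ and $\lambda$ if and only if $\ell(t)\le t^2/2$ for all $t$. Equality holds for all these parameters if and only if $z_1$ is Gaussian.

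## 4 Extension to the multi-hypotheses setting

Consider $M$ hypotheses $\mathcal H_k:x=s_k+\xi$ with priors $\pi_k$. Class $k$ has $n_k$ training samples with mean $\hat s_k$, and $\hat\Sigma$ is the pooled within-class covariance. The classifier maximizes
$$\hat s_j^T(\hat\Sigma+\lambda I)^{-1}\big(x-\tfrac12\hat s_j\big)+\log\pi_j$$
over $j$. Let $P_k$ be its conditional error probability under $\mathcal H_k$. A superscript $kj$ indicates a quantity computed for the signal $s_k-s_j$.

**Theorem 4.1.** Assume A1, $2\le M\le p^{1-\delta_0}$, $\min_kn_k\to\infty$, $\max_k|\log\pi_k|=o(p)$, and $\|s_k-s_j\|^2\le Kp$ for all $k,j$.

1. For all $\delta,N>0$, almost surely for large $p$ and all $k$,
$$N\wedge\min_{j\ne k}\mathcal I_p^{kj}\big(\tfrac12\mu_p^{kj}-\delta\big)-\delta\ \le\ N\wedge\big(-\tfrac1p\log P_k\big)\ \le\ \min_{j\ne k}\mathcal I_p^{kj}\big(\tfrac12\mu_p^{kj}+\delta\big)+\delta .$$
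2. Suppose also that Assumption 2 holds for all signals $s_k-s_j$, $j\neq k$, and that $z_1$ is unbounded. Then, almost surely,
$$\max_k\Big|-\tfrac1p\log P_k-\min_{j\ne k}\tilde R_p^{kj}\big(\tfrac12\mathfrak n_1^{kj}\big)\Big|\to0 .$$
If $\ell''(t)=o(t^2)$, then $\tilde R_p$ may be replaced by $R_p$.

For Gaussian features the exponent is $\frac14\min_{j\ne k}R^{\mathsf G,kj}$. The upper bound of [5] is therefore exact, and it remains exact for growing $M$.

**Limitations.** As in [5], error probabilities are conditional on the training set. We keep $\lambda>0$ fixed and do not treat the quadratic statistic of [5]. The exponent is not identified at a jump of $\mathcal I$, or at the critical value $\mathfrak n_1=y_p^{\max}$ for bounded coordinates. Evaluating the formulas requires knowledge of the feature law, and we have not tested them on real embeddings.

## 5 Conclusions

At the exponential scale, training the ridge detector amounts to adding Gaussian noise to a deterministic weight vector, for every sub-Gaussian feature law. The error exponent is then decided by the tails of the test sample along these weights. Two natural next steps are the exponent averaged over the training set and the quadratic statistic with non-Gaussian features.

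---

# Supplementary Material

## A Preliminaries

### A.1 Notation and standard inequalities

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ do not depend on $p$. They may depend on the fixed parameters, on a moment order $r\ge2$, and on a smoothing scale $\varepsilon$. Statements are for large $p$. The letter $g$ denotes a standard Gaussian variable or vector.

Lemma A.1 shows that $\|b\|\le C$, so $\zeta$ has bounded sub-Gaussian norm. Hence, for an independent copy $\zeta'$,
$$\|v^T\zeta\|_{L^r}\le C\|v\|,\qquad \|\zeta^TA\zeta\|_{L^r}\le C\|A\|_*,\qquad \|\zeta^TA\zeta'\|_{L^r}\le C\sqrt p\,\|A\|.\tag{10}$$
The second bound follows from a singular value decomposition, and the third by conditioning on $\zeta'$. Let $X$ have columns $x_j:=\xi_j-b$. The usual net argument [15, Chapter 4] gives $\|\zeta\|\le C\sqrt p$ and $\|X\|\le C\sqrt p$ with probability at least $1-e^{-p}$.

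Let $\mathbb E_j$ integrate over $x_j$ only. Let $Y$ be a function of the columns, and let $D_j=Y-Y_j$, where $Y_j$ does not depend on $x_j$. The Doob martingale differences of $Y$ are $\mathbb E[D_j\mid x_1,\dots,x_j]-\mathbb E[D_j\mid x_1,\dots,x_{j-1}]$. Burkholder's inequalities [4] therefore give
$$\|Y-\mathbb EY\|_{L^r}^2\le C\sum_j\|D_j\|_{L^r}^2,\tag{11}$$
and, if $\mathbb E_jD_j^2\le v$ almost surely for all $j$,
$$\|Y-\mathbb EY\|_{L^r}\le C\big(\sqrt{nv}+n^{1/r}\max_j\|D_j\|_{L^r}\big).\tag{12}$$
We also use the Powers–Størmer inequality [14]: $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for $A,A'\succeq0$.

### A.2 Random matrix theory

This subsection adapts the standard leave-one-out and fixed-point arguments of [1, 12].

**Lemma A.1.** Equation (2) has a unique solution, and $\|b\|\le C$. Let $K':=K+\|b\|^2$. If $(\lambda+K')^{-1}I\preceq A\preceq\lambda^{-1}I$, then
$$\|A-Q\|\le C\big\|A-(\lambda I+\mathbb E[c_A(\xi)\zeta\zeta^T])^{-1}\big\|.\tag{13}$$
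On symmetric matrices, $\|\mathcal S(A)\|\le C\|A\|_*/n$ and $\|(\mathrm{id}-\mathcal S)^{-1}A\|\le C\|A\|$. Equation (3) has a unique solution, and $0\preceq V\preceq CI$.

*Proof.* We have $v^TB_Av=\min_{u\in\mathbb R}\mathbb E[c_A(\xi)(v^T\xi-u)^2]$. Thus $0\preceq B_A\preceq KI$. Moreover, $A\preceq tA'$ with $t\ge1$ implies $B_A\succeq B_{A'}/t$.

Put $q:=K/(\lambda+K)$. For $u\in[0,K]$, the weighted AM–GM inequality gives $\lambda+u/t\ge t^{-q}(\lambda+u)$. Therefore $A\mapsto(\lambda I+B_A)^{-1}$ is a $q$-contraction in the Thompson metric
$$d(A,A'):=\log\inf\{t\ge1:t^{-1}A'\preceq A\preceq tA'\}.$$
Its values lie in the compact set $\{(\lambda+K)^{-1}I\preceq A\preceq\lambda^{-1}I\}$. On this set $d$ is comparable to the operator-norm distance, with constants independent of $p$. This proves existence and uniqueness.

Jensen's inequality gives $\mathbb Ec\ge(1+\gamma K/\lambda)^{-1}$, so $\|b\|\le C$. The same contraction argument, with $K'$ in place of $K$, applies to $A\mapsto(\lambda I+\mathbb E[c_A(\xi)\zeta\zeta^T])^{-1}$. This map also fixes $Q$, which proves (13).

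The first bound on $\mathcal S$ follows from (10). Next, Cauchy–Schwarz gives
$$\zeta^TQ\zeta/n\le(1+\xi^TQ\xi/n)(1+b^TQb/n).$$
Hence $\mathcal S(Q)\preceq(1+C/n)\,QBQ\preceq q'Q$, with $q':=(1+q)/2$. Since $\mathcal S$ preserves the semidefinite order, $\|\mathcal S^k(A)\|\le Cq'^k\|A\|$. The Neumann series gives the remaining claims, with $V=\sum_{k\ge1}\mathcal S^k(\bar w\bar w^T)$. ∎

Let $G:=(XX^T/n+\lambda I)^{-1}$, and let $G_j$ be the same matrix with column $j$ removed. Set
$$w:=Gs,\quad w_j:=G_js,\quad y_j:=x_j^Tw_j,\quad c_j:=\frac1{1+x_j^TG_jx_j/n},\quad \bar c_j:=c_Q(\xi_j).$$
The Sherman–Morrison formula gives
$$G-G_j=-\frac{c_j}nG_jx_jx_j^TG_j,\qquad Gx_j=c_jG_jx_j,\qquad \Delta_j:=w-w_j=-\frac{c_jy_j}nG_jx_j.\tag{14}$$
Deterministically, $\|G\|,\|G_j\|\le1/\lambda$ and $\|w\|,\|w_j\|\le C\sqrt p$. By (10),
$$\mathbb E_j|y_j|^r\le Cp^{r/2},\qquad \mathbb E_j\|\Delta_j\|^r\le C,\qquad \mathbb E_j|v^T\Delta_j|^r\le Cp^{-r/2}\|v\|^r.\tag{15}$$

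**Lemma A.2.** $\|c_j-\bar c_j\|_{L^r}\le Cp^{-1/2}$.

*Proof.* Let $A:=\mathbb EG$. By operator convexity of the inverse, $(\lambda+K')^{-1}I\preceq A\preceq\lambda^{-1}I$.

For a unit vector $v$, (14) gives $\|v^T(G-G_j)v\|_{L^r}\le C/n$. Then (11) gives $\|v^T(G_j-A)v\|_{L^r}\le Cp^{-1/2}$. Condition on $x_j$, and use $|x_j^TAx_j-\xi_j^TA\xi_j|\le C(1+\|\xi_j\|)$, to obtain
$$\|c_j-c_A(\xi_j)\|_{L^r}\le Cp^{-1/2}.$$
Now take expectations in the identity
$$I=\lambda G+\frac1n\sum_jc_jG_jx_jx_j^T.\tag{16}$$
Testing against pairs of unit vectors and using Hölder's inequality, we get
$$\big\|I-A(\lambda I+\mathbb E[c_A(\xi)\zeta\zeta^T])\big\|\le Cp^{-1/2}.$$
By (13), $\|A-Q\|\le Cp^{-1/2}$. Finally, $|c_A(\xi_j)-\bar c_j|\le\|A-Q\|\,\|\xi_j\|^2/n$. ∎

### A.3 Gaussian smoothing

Removing a column moves $w$ by a distance of order one. The next lemma shows that smoothed functions barely detect this move, because two independent moves are almost orthogonal. Smoothing followed by a second-moment computation is an idea used for independent sums by Zhai [17] and Bonis [2].

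For a measurable map $\Phi$ from $\mathbb R^p$ to a Euclidean space, write $\Phi_\varepsilon(v):=\mathbb E\Phi(v+\varepsilon g)$. If $\|\Phi\|\le1$, then $D\Phi_\varepsilon(v)=\varepsilon^{-1}\mathbb E[\Phi(v+\varepsilon g)g^T]$, and Bessel's inequality gives
$$\|D\Phi_\varepsilon\|_F\le1/\varepsilon.\tag{17}$$

**Lemma A.3.** Condition on all columns except $x_j$. Suppose that $\mathbb E_g\|\Phi(w_j+\varepsilon g)\|^2\le1$ and that $\Phi_\varepsilon$ is $\varepsilon^{-1}$-Lipschitz. Let $U=U(x_j)$ take values in the same space as $\Phi$, with $\mathbb E_j\|U\|^2\le p^{10}$. Put $\beta:=1+(\mathbb E\langle U,U'\rangle^2)^{1/4}$, where $U'$ is a conditionally independent copy. Then
$$\big|\mathbb E_j\langle U,\Phi_\varepsilon(w)-\Phi_\varepsilon(w_j)\rangle\big|\le C\beta p^{-1/5},\tag{18}$$
$$\big|\mathbb E_j\langle U,\Phi_\varepsilon(w)-\Phi_\varepsilon(w_j)-D\Phi_\varepsilon(w_j)\Delta_j\rangle\big|\le C\beta p^{-2/5}.\tag{19}$$

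*Proof.* The event $\{\|x_j\|\le C\sqrt p,\ |y_j|\le\sqrt p\log p\}$ fails with conditional probability at most $Ce^{-(\log p)^2/C}$. Set $U$ and $\Delta:=\Delta_j$ to zero outside it. By Hölder's inequality, this changes the two expectations by $O(1/p)$.

Let $Z_\Delta:=\exp(g^T\Delta/\varepsilon-\|\Delta\|^2/2\varepsilon^2)$, so that
$$\Phi_\varepsilon(w_j+\Delta)=\mathbb E_g[\Phi(w_j+\varepsilon g)Z_\Delta].$$
Let $(U',\Delta')$ be built from an independent copy $x_j'$, and put $\vartheta:=\Delta^T\Delta'/\varepsilon^2$. Then $\mathbb E_g[Z_\Delta Z_{\Delta'}]=e^\vartheta$ and $\mathbb E_g[Z_\Delta\,g^T\Delta'/\varepsilon]=\vartheta$.

Exchange $\mathbb E_j$ and $\mathbb E_g$, and apply Cauchy–Schwarz in $g$. The squares of the two truncated expectations are at most, respectively,
$$\mathbb E\big[\langle U,U'\rangle(e^\vartheta-1)\big]\qquad\text{and}\qquad\mathbb E\big[\langle U,U'\rangle(e^\vartheta-1-\vartheta)\big].$$
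By (14),
$$|\vartheta|\le Cp^{-1}(\log p)^2\,|x_j^TG_j^2x_j'|\,\mathbf 1_{\{\|x_j\|\le C\sqrt p\}}.$$
Conditioning on $x_j$ shows that $\vartheta$ has sub-Gaussian norm at most $Cp^{-2/5}$. Hence $\|e^\vartheta-1\|_{L^2}\le Cp^{-2/5}$ and $\|e^\vartheta-1-\vartheta\|_{L^2}\le Cp^{-4/5}$. A second application of Cauchy–Schwarz finishes the proof. ∎

## B Missing proofs of Section 2

### B.1 A Stein identity for the weights

Define
$$\Gamma(v):=\tfrac1n\mathbb E[c^2(\zeta^Tv)^2\zeta\zeta^T],\qquad \bar\Gamma:=\mathbb E\Gamma(w),\qquad V':=Q\bar\Gamma Q=\mathcal S(\mathbb Eww^T).$$
By (10), $\|\Gamma(v)\|\le C\|v\|^2/n$. Thus $\|\bar\Gamma\|$ and $\|V'\|$ are bounded.

**Lemma B.1.** $\mathbb E\|\Gamma(w_1)-\bar\Gamma\|_F^2\le Cp^{1/2}$.

*Proof.* Write $\Gamma(w)-\Gamma(w_j)=2T\Delta_j+\Gamma(\Delta_j)$, where
$$Tv:=\tfrac1n\mathbb E_\zeta[c^2(\zeta^Tw_j)(\zeta^Tv)\zeta\zeta^T].$$
The squared Hilbert–Schmidt norm of the linear map $T$ is
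$$n^{-2}\,\mathbb E_{\zeta,\zeta'}\big[c^2c'^2(\zeta^Tw_j)(\zeta'^Tw_j)(\zeta^T\zeta')^3\big]\le Cp^{1/2}.$$
By (15), $\mathbb E_j\Delta_j\Delta_j^T\preceq(C/p)I$, so $\mathbb E\|T\Delta_j\|_F^2\le Cp^{-1/2}$. Also $\|\Gamma(\Delta_j)\|_F\le Cp^{-1/2}\|\Delta_j\|^2$. Hence
$$\mathbb E\|\Gamma(w)-\Gamma(w_j)\|_F^2\le Cp^{-1/2}.$$
Apply (11) with $r=2$ to each entry of $\Gamma(w)$, sum over the entries, and use the triangle inequality. ∎

**Lemma B.2.** Let $\Phi:\mathbb R^p\to\mathbb R^p$ satisfy $\|\Phi\|\le1$. Put $F:=(\Phi_\varepsilon)_\varepsilon$ and $\Psi:=DF$. Then
$$\big|\mathbb E[F(w)^T(w-\bar w)]-\mathbb E\operatorname{tr}[\Psi(w)V']\big|\le Cp^{7/20}.$$

*Proof.* By (17), $\|\Psi\|_F\le C$, and so $\|\Psi\|_*\le C\sqrt p$. Lemma A.3 applies both to $F$ and to $\varepsilon\Psi=(\varepsilon D\Phi_\varepsilon)_\varepsilon$. Write $x,y,\Delta$ for $x_1,y_1,\Delta_1$.

The resolvent identity gives $w-\bar w=Q(B-XX^T/n)w$. By exchangeability and (14),
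$$\mathbb E[F(w)^T(w-\bar w)]=\mathbb E[F(w)^TQBw]-\mathbb E[U^TF(w)],\qquad U:=c_1y\,Qx.$$
For this $U$, (10) gives $\beta\le Cp^{3/4}$. By (19),
$$\mathbb E[U^TF(w)]=\mathbb E[U^TF(w_1)]+\mathbb E[U^T\Psi(w_1)\Delta]+O(p^{7/20}).$$

*Step 1: the leading terms cancel.* By Lemma A.2 and Hölder's inequality, replacing $c_1$ by $\bar c_1$ in $\mathbb E[U^TF(w_1)]$ costs $O(1)$. Integrating over $x$ then gives $\mathbb E[F(w_1)^TQBw_1]$. Moreover,
$$\mathbb E[F(w)^TQBw]-\mathbb E[F(w_1)^TQBw_1]=\mathbb E[F(w)^TQB\Delta]+\mathbb E[(F(w)-F(w_1))^TQBw_1].$$
The first term is $O(1)$. The second is $O(p^{3/10})$ by (18), applied to the vector $QBw_1$, for which $\beta\le C\sqrt p$.

*Step 2: the derivative term.* By (14),
$$-\mathbb E[U^T\Psi(w_1)\Delta]=\tfrac1n\mathbb E\big[c_1^2y^2\,x^TQ\Psi(w_1)G_1x\big].$$
The last quadratic form is $O(\sqrt p)$ in every $L^r$, by (10). So replacing $c_1$ by $\bar c_1$ again costs $O(1)$. Integrating over $x$ gives $\mathbb E\operatorname{tr}[\Psi(w_1)G_1\Gamma(w_1)Q]$. By Lemma B.1, this equals
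$$\mathbb E\operatorname{tr}[\Psi(w_1)G_1\bar\Gamma Q]+O(p^{1/4}).\tag{20}$$

*Step 3: the trace term.* Multiply (16) by $\Psi(w)$ on the left and by $V'$ on the right. Since $\mathbb E\|G-G_1\|_*\le C$, exchangeability gives
$$\mathbb E\operatorname{tr}[\Psi(w)V']=\mathbb E\operatorname{tr}[\Psi(w)\tilde U]+O(1),\qquad \tilde U:=G_1(\lambda I+c_1xx^T)V'.$$
For a conditionally independent copy $\tilde U'$,
$$|\langle\tilde U,\tilde U'\rangle|\le C(p+\|x\|^2+\|x'\|^2)+|x^TG_1^2x'|\,|x^TV'^2x'|.$$
Thus $\beta\le C\sqrt p$. By (18), replacing $\Psi(w)$ by $\Psi(w_1)$ costs $O(p^{3/10})$. Replacing $c_1$ by $\bar c_1$ then costs $O(1)$. Integrating over $x$ turns $\lambda I+\bar c_1xx^T$ into $Q^{-1}$. Since $Q^{-1}V'=\bar\Gamma Q$, we obtain the main term of (20). ∎

### B.2 Proof of Proposition 2.1

Let $f$ be $1$-Lipschitz. Note that $|f-f_\varepsilon|\le\varepsilon\sqrt p$.

*Step 1: Gaussian interpolation.* Let $Y\sim\mathcal N(0,V')$ be independent of $w$, and put $\tilde f:=f_{\sqrt2\varepsilon}$. Define
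$$\phi(t):=\mathbb E\tilde f\big(\bar w+t(w-\bar w)+\sqrt{1-t^2}\,Y\big),\qquad F_t(v):=\mathbb E_Y\nabla\tilde f\big(\bar w+t(v-\bar w)+\sqrt{1-t^2}\,Y\big).$$
For $0<t<1$, Gaussian integration by parts gives
$$\phi'(t)=\mathbb E[F_t(w)^T(w-\bar w)]-\mathbb E\operatorname{tr}[DF_t(w)V'].$$
The field $F_t$ is the smoothing, at scale $\sqrt2\varepsilon/t\ge\sqrt2\varepsilon$, of a field bounded by $1$. It therefore has the form required in Lemma B.2. With $W':=\bar w+Y$, we obtain
$$|\mathbb Ef(w)-\mathbb Ef(W')|\le2\varepsilon\sqrt{2p}+C_\varepsilon p^{7/20},$$
uniformly in $f$. Since $\varepsilon$ is arbitrary, Kantorovich–Rubinstein duality provides a coupling with $\mathbb E\|w-W'\|=o(\sqrt p)$.

*Step 2: the covariance.* Under this coupling, Cauchy–Schwarz gives
$$\|\mathbb Eww^T-\mathbb EW'W'^T\|_*\le(\mathbb E\|w-W'\|)^{1/2}\big(\mathbb E(\|w\|+\|W'\|)^3\big)^{1/2}=o(p).$$
By Lemma A.1, $\|V'-\mathcal S(\bar w\bar w^T+V')\|\to0$, and then $\|V'-V\|\to0$. The Powers–Størmer inequality yields $\mathbb Ef(w)-\mathbb Ef(W)=o(\sqrt p)$.

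*Step 3: concentration.* Let $D_j:=f_\varepsilon(w)-f_\varepsilon(w_j)$. Since $|D_j|\le\|\Delta_j\|$, all conditional moments of $D_j$ are bounded. By the Gaussian Poincaré inequality, $\Phi:=(f-f_\varepsilon(w_j))/\varepsilon$ satisfies the hypotheses of Lemma A.3.

Taking $U=D_j$ in (18) gives $\mathbb E_jD_j^2\le Cp^{-1/5}$. By (12), for every $r\ge3$,
$$\|f_\varepsilon(w)-\mathbb Ef_\varepsilon(w)\|_{L^r}\le Cp^{2/5}.$$
As $r$ and $\varepsilon$ are arbitrary, $f(w)-\mathbb Ef(w)=o_*(\sqrt p)$.

*Step 4: estimated means.* Since $P\mathbf 1=\mathbf 1$, we have $\hat\Sigma=\frac1nX(I-P)X^T$. Therefore
$$\hat w-w=(\hat\Sigma+\lambda I)^{-1}\big(\hat s-s+\tfrac1nXPX^Tw\big).$$
It suffices to show that $\|PX^Tw\|=o_*(p)$.

The choice of $b$ gives $\mathbb E[\bar c_1x_1]=0$. By Lemma A.2, $\mathbb E[x_1^Tw]=\mathbb E[(c_1-\bar c_1)y_1]=O(1)$. Thus $\|\mathbb EX^Tw\|\le C\sqrt p$.

For a unit vector $e\in\mathbb R^n$, let $Y:=e^TX^Tw$ and $Y_j:=\sum_{i\ne j}e_ix_i^Tw_j$. Then
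$$Y-Y_j=e_jc_jy_j+\Big(\sum_{i\ne j}e_ix_i\Big)^T\Delta_j .$$
The vector in parentheses has norm $O(\sqrt p)$ in every $L^r$. By (15), $\|Y-Y_j\|_{L^r}\le C(|e_j|\sqrt p+1)$, and (11) gives $\|Y-\mathbb EY\|_{L^r}\le C\sqrt p$.

Summing over an orthonormal basis of the range of $P$, we find that $\|PX^Tw\|$ has $L^r$ norm at most $Cp^{1-\delta_0/2}$, for every $r$. Hence $\|\hat w-w\|=o_*(\sqrt p)$. ∎

### B.3 From weights to error exponents

Fix $\delta,N>0$, and choose $\varepsilon>0$ with $\delta^2\ge2K\varepsilon^2N$. Suppose that $\|v-v'\|\le\varepsilon\sqrt p$. By A1, $\mathbb P((v'-v)^T\xi\ge p\delta)\le e^{-Np}$. Consequently, for every $y$,
$$\mathcal E_p(v,y+\delta)\ge N\wedge\mathcal E_p(v',y)-\frac{\log2}p.\tag{21}$$

**Lemma B.3.** For every deterministic sequence $y=y_p$ and all $\delta,N>0$, w.o.p.
$$\mathcal E_p(\hat w,y+\delta)\ge N\wedge\mathcal I_p(y)-\delta,\qquad N\wedge\mathcal E_p(\hat w,y-\delta)\le\mathcal I_p(y)+\delta .$$

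*Proof.* Each of the sets $\{v:\mathcal E_p(v,y)\ge\mathcal I_p(y)\}$ and $\{v:\mathcal E_p(v,y)\le\mathcal I_p(y)\}$ contains $W$ with probability at least $1/2$. Let $f$ be the distance to either set. The Gaussian Poincaré inequality gives
$$\tfrac12(\mathbb Ef(W))^2\le\operatorname{Var}f(W)\le\|V\|\le C.$$
By Proposition 2.1, w.o.p. both sets contain points within $\varepsilon\sqrt p$ of $\hat w$. Now apply (21). ∎

*Proof of Theorem 2.2.* Under $\mathcal H_0$ the score is centered, with variance at most $K\|\hat w\|^2$. Chebyshev's inequality gives $|\tau_p|\le C\|\hat w\|$, and $\|\hat w\|\le C\sqrt p$ w.o.p. Applying Proposition 2.1 to a linear function, we get
$$-\tfrac1p\log P_{MD}=\mathcal E_p(\hat w,\hat y),\qquad \hat y:=\frac{\hat w^Ts-\tau_p}p=\mu_p+o_*(1).\tag{22}$$
Apply Lemma B.3 with $y=\mu\mp2\delta$. Letting $\delta\to0$ and $N\to\infty$ along sequences proves part 1.

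For part 2, convexity and $0\le\Lambda(v)\le K\|v\|^2/2$ give $\|\nabla\Lambda(v)\|\le2K\|v\|$. Compose $v\mapsto\Lambda(-tv)$ with the projection onto a ball of radius $C\sqrt p$. The resulting function is $O(\sqrt p)$-Lipschitz. For large $C$, the ball contains $\hat w$ w.o.p., and it contains $W$ outside an event of exponentially small probability. Proposition 2.1 therefore gives
$$\tfrac1p\Lambda(-t\hat w)-L_p(t)=o_*(1).\tag{23}$$
Both terms have locally bounded Lipschitz constants in $t$, so (23) holds uniformly on compact sets. The Chernoff bound now proves the final assertion of part 2.

The Gärtner–Ellis theorem [6, Theorem 2.3.6] states that a finite, differentiable limiting log-moment generating function $L$ yields the large deviation principle with rate $L^*$. We apply it to $-\hat w^T\xi/p$, conditionally on the training set. Since $L\geq 0=L(0)$,
$$\inf_{y'\ge y}L^*(y')=\sup_{t\ge0}\{ty-L(t)\}.$$
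This function of $y$ is finite and continuous for $y<\sup L'$, and infinite for $y>\sup L'$. Together with (22), this proves (4). ∎

## C Missing proofs of Sections 3 and 4

### C.1 Proof of Proposition 3.1

Let $c_0:=\lambda/\kappa$ and $Q_0:=(\lambda I+c_0\Sigma)^{-1}$. The equation for $\kappa$ gives
$$\lambda\le\kappa\le\lambda+\gamma K,\qquad 1+\tfrac1n\operatorname{tr}\Sigma Q_0=1/c_0,\qquad 1-\gamma\mathfrak m_2\ge c_0 .$$
By the variance assumption, $c_{Q_0}(\xi)-c_0\to0$ in every $L^r$. Hence $\|B_{Q_0}-c_0\Sigma\|\to0$. The contraction in Lemma A.1 gives $\|Q-Q_0\|\to0$. It follows that $c-c_0\to0$ in every $L^r$, that $\|b\|\to0$, and that
$$\|c_0\bar w-(\Sigma+\kappa I)^{-1}s\|=o(\sqrt p).$$

Put $\Theta:=\bar w\bar w^T+V$ and $\nu:=\frac1n\operatorname{tr}\Sigma\Theta$. For symmetric $A$ with $\|A\|\le1$, equation (3) gives
$$\frac{\operatorname{tr}AV}p=\mathbb E\Big[\frac{\zeta^T\Theta\zeta}n\cdot\frac{c^2\,\zeta^TQAQ\zeta}p\Big].$$
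The first factor is bounded in $L^2$ by (10), and its mean is $\nu+o(1)$. The second differs from $\frac1p\operatorname{tr}A\Sigma(\Sigma+\kappa I)^{-2}$ by $o(1)$ in $L^2$, uniformly in $A$. Thus
$$\|V-\nu\Sigma(\Sigma+\kappa I)^{-2}\|_*=o(p).$$
Substituting into the definition of $\nu$ gives $\nu=\gamma\mathfrak n_2/c_0^2+\gamma\mathfrak m_2\nu+o(1)$. That is, $c_0^2\nu=\rho^2+o(1)$. By the Powers–Størmer inequality, $c_0W$ and $W_0$ can be coupled at expected distance $o(\sqrt p)$. ∎

**Remark C.1.** In Proposition 3.1, and hence in Theorem 3.2, the condition $P\mathbf 1=\mathbf 1$ can be dropped. Run the proofs with $b_A:=0$ throughout. The only change is in Step 4 of Appendix B.2. There $\|\mathbb E[c\xi]\|\to0$ gives $\|\mathbb EX^Tw\|=o(p)$, which suffices. This covers known class means, and centering only the $\mathcal H_1$ samples.

### C.2 Proof of Theorem 3.2

Under Assumption 2, $\operatorname{Var}(\xi^TA\xi)\le Cp\|A\|^2$, so Proposition 3.1 applies. The vector $\hat u:=\frac\lambda\kappa\Sigma^{1/2}\hat w$ is thus approximated by $\Sigma^{1/2}W_0$, whose $i$-th coordinate has the law of $u_i$. As in (22),
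$$P_{MD}=\mathbb P_z(-\hat u^Tz\ge p\hat y),\qquad \hat y=y^0+o_*(1),\qquad y^0:=\mathfrak n_1 .$$

Suppose that $z_1$ is bounded. Since $h$ is Lipschitz, the largest possible value of $-\hat u^Tz/p$ is $\frac1p\sum_ih(-\hat u_i)=y_p^{\max}+o_*(1)$. This proves the last assertion of part 2.

We prove the remaining assertions together. Take $J$ as stated in part 3, and $J=\emptyset$ in parts 1 and 2, where (7) reduces to (5). In all cases $|J|\le C\sqrt p$. Set
$$S:=-\sum_{i\notin J}\hat u_iz_i,\qquad \hat L(t):=\frac1p\sum_{i\notin J}\ell(-t\hat u_i),\qquad \bar L(t):=\frac1p\sum_{i\notin J}\mathbb E\,\ell(-tu_i),$$
and $\bar L^*(y):=\sup_{t\ge0}\{ty-\bar L(t)\}$. As in (23), $\hat L-\bar L=o_*(1)$ uniformly on compact sets.

*Step 1: the tilt is bounded.* We claim that there are constants $t_0,\delta_1>0$ such that, for large $p$,
$$\bar L(t_0)\ge t_0(y^0+3\delta_1).\tag{24}$$

Assumption 2 gives $1/C\le\sigma_i\le C$, and at least half of the indices have $|m_i|\le C$. For these indices, each of the events $u_i\ge1$ and $u_i\le-1$ has probability at least $1/C$. Hence $\bar L(t)\ge\max\{\ell(t),\ell(-t)\}/C$. If $z_1$ is unbounded, this grows faster than linearly, and (24) follows.

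If $z_1$ is bounded, then $\ell(u)\ge h(u)-\varepsilon|u|-C_\varepsilon$ for every $\varepsilon>0$. So $\bar L(t)/t\ge y_p^{\max}-C\varepsilon-C_\varepsilon/t$, and (24) follows from $\limsup(y^0-y^{\max}_p)<0$.

By (24) and concavity, for $y\le y^0+3\delta_1$ the supremum defining $\bar L^*(y)$ can be restricted to $[0,t_0]$. On this half-line, $\bar L^*$ and $\tilde R_p$ are therefore bounded and $t_0$-Lipschitz.

*Step 2: the tilted variance.* We first show that $\ell''(u)\le C(1+u^2)$. The law of $z_1$ tilted by $e^{uz_1}$ has relative entropy $u\ell'(u)-\ell(u)\le Cu^2$. Since $\mathbb Ee^{z_1^2/C}\le2$, the entropy inequality bounds its second moment by $C(1+u^2)$.

Under the tilt $e^{tS}$, the variance of $S$ is $\sum_{i\notin J}\hat u_i^2\ell''(-t\hat u_i)$. We claim that this is $o_*(p^2)$, uniformly for $t\in[0,t_0]$. There are two cases.

- If $\max_{i\notin J}|m_i|=o(\sqrt p)$, Proposition 3.1 gives $\max_{i\notin J}|\hat u_i|=o_*(\sqrt p)$. The variance is at most $C\|\hat u\|^2(1+\max_{i\notin J}\hat u_i^2)$.
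- If $\ell''(u)=o(u^2)$, which includes bounded $z_1$, the variance is at most $\varepsilon t_0^2\|\hat u\|^4+C_\varepsilon\|\hat u\|^2$ for every $\varepsilon>0$.

Since $\|\hat u\|^2\le Cp$ w.o.p., the claim holds in both cases.

*Step 3: coordinates outside $J$.* We show that
$$\sup_{y\le y^0+\delta_1}\Big|-\tfrac1p\log\mathbb P_z(S\ge py)-\bar L^*(y)\Big|=o_*(1).\tag{25}$$
The Chernoff bound gives the upper bound on the probability.

For the lower bound, monotonicity reduces the claim to $y\ge0$, since $\bar L^*$ vanishes on $(-\infty,0]$. Fix $\delta\in(0,\delta_1)$. We have $\hat L'(0)=0$ and, w.o.p., $\hat L'(t_0)>y^0+2\delta_1$. So $\hat L'(t)=y+\delta$ for some $t\in(0,t_0)$.

By Step 2 and Chebyshev's inequality, the event $py\le S\le p(y+2\delta)$ has tilted probability at least $1/2$. Undoing the tilt,
$$\mathbb P_z(S\ge py)\ge\tfrac12\exp\big\{-p\,[t(y+2\delta)-\hat L(t)]\big\}.$$
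The bracket is at most $\bar L^*(y)+2t_0\delta+o_*(1)$, which proves (25). For $J=\emptyset$, this completes the proof.

*Step 4: coordinates in $J$.* Proposition 3.1 gives $\|(\hat u-m)_J\|=o_*(\sqrt p)$. By the argument for (21), and because $\tilde R_p$ is bounded and Lipschitz, we may replace $\hat u_i$ by $m_i$ for $i\in J$. It remains to show that
$$\Pi(y):=\mathbb P_z\Big(S-\sum_{i\in J}m_iz_i\ge py\Big)$$
satisfies $-\frac1p\log\Pi(y)=\tilde R_p(y)+o_*(1)$, uniformly for $y\le y^0+\delta_1/2$.

For the upper bound, discard the event $\max_{i\in J}|m_iz_i|>p^2$, whose probability is at most $e^{-p^2}$. Split according to the integers $x_i:=\lfloor(-m_iz_i)_+\rfloor$. By independence,
$$\Pi(y)\le e^{-p^2}+\sum_xe^{-\sum_i\psi_i(x_i)}\,\mathbb P_z\Big(S\ge py-\sum_ix_i-|J|\Big).$$
There are at most $(p^2+1)^{|J|}=e^{o(p)}$ terms, and (25) gives the required bound.

For the lower bound, fix $\delta\in(0,\delta_1/2)$ and take $x$ within $\delta$ of the infimum in (7). Impose three independent conditions:

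- $-m_iz_i\ge x_i$ for every $i\in J$ with $x_i>0$;
- $-\sum_{i\in J:\,x_i=0}m_iz_i\ge-p\delta$;
- $S\ge p(y+\delta)-\sum_ix_i$.

Together they imply the event defining $\Pi(y)$. The first has probability $e^{-\sum_i\psi_i(x_i)}$. The second has probability at least $1/2$ by Chebyshev's inequality. The third is estimated by (25). Hence
$$-\tfrac1p\log\Pi(y)\le\tilde R_p(y)+(1+t_0)\delta+o_*(1),$$
and $\delta$ is arbitrary. ∎

### C.3 Proof of Proposition 3.3

We have $\frac1p\sum_i\mathbb Eu_i^2=\mathfrak n_2/(1-\gamma\mathfrak m_2)$. So $\ell(t)\le t^2/2$ implies $R_p(\mathfrak n_1)\ge R^{\mathsf G}$.

Conversely, suppose that this inequality always holds. Take $\Sigma=I$ and $s=\theta\mathbf 1$ with $\theta\ne0$. By (8) and (9), $\ell^*(-\theta)\ge\theta^2/(2(1+\omega^2))$. Letting $\gamma\to0$ gives $\omega\to0$, so $\ell^*(x)\ge x^2/2$ for all $x$. By convex duality, $\ell(t)\le t^2/2$.

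Finally, suppose that $\ell(t)\le t^2/2$ and that $z_1$ is not Gaussian. Then the inequality is strict on an interval. Each $u_i$ has full support, so $\mathbb E\,\ell(-tu_i)<t^2\mathbb Eu_i^2/2$ for every $t>0$. Evaluating (5) at the Gaussian maximizer gives $R_p(\mathfrak n_1)>R^{\mathsf G}$. ∎

### C.4 Proof of Theorem 4.1

Class-wise centering is a projection of rank $M$ that fixes $\mathbf 1$, and $\max_k\|\hat s_k-s_k\|=o_*(\sqrt p)$. Thus Assumption 1 holds for every signal $s_k-s_j$.

Our w.o.p. estimates hold along every deterministic sequence of pairs $(k,j)$. Choosing the worst pair for each $p$ shows that they hold uniformly in the pair. A union bound over at most $p^2$ pairs makes them simultaneous.

Put $\hat w^{kj}:=(\hat\Sigma+\lambda I)^{-1}(\hat s_k-\hat s_j)$. Under $\mathcal H_k$, the score of class $j$ minus that of class $k$ equals $-(\hat w^{kj})^T\xi-p\hat y^{kj}$, where
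$$\hat y^{kj}:=\frac1p(\hat w^{kj})^T\Big(s_k-\frac{\hat s_k+\hat s_j}2\Big)+\frac1p\log\frac{\pi_k}{\pi_j}=\tfrac12\mu_p^{kj}+o_*(1).$$
For any tie-breaking rule, w.o.p. and for all $k$,
$$\max_{j\ne k}e^{-p\,\mathcal E_p(\hat w^{kj},\,(\mu_p^{kj}+\delta)/2)}\le P_k\le M\max_{j\ne k}e^{-p\,\mathcal E_p(\hat w^{kj},\,(\mu_p^{kj}-\delta)/2)}.$$
Since $\log M=o(p)$, Lemma B.3 proves part 1.

For part 2, rescale the weights by $\lambda/\kappa$, so that the pairwise level becomes $\frac12\mathfrak n_1^{kj}+o_*(1)$. For unbounded $z_1$, the argument of Appendix C.2 uses only that $y^0$ is deterministic, nonnegative and bounded. Its errors are $o_*(1)$, and $t_0$ can be chosen independently of the pair. Applying it with $y^0=\frac12\mathfrak n_1^{kj}$ to both sides of the last display, and letting $\delta\to0$, completes the proof. ∎
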